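\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\tr}[1]{\mathrm{Tr}\left(#1\right)}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bket}[1]{\langle #1\rangle}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\II}{\mathbb I}
\newcommand{\FF}{\mathcal F}
\newcommand{\TT}{\mathcal T}
\newcommand{\Al}{\mathcal A}
\newcommand{\Res}{\mathcal R}
\newcommand{\aaa}{\mathbf a}
\newcommand{\nnn}{\mathbf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\nmax}{n^{\text{\tiny max}}}
\newcommand{\nb}{\bar n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The delay margin of a photon box\\ with degenerate measurements}
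\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lossless cavity is probed by perfectly detected atoms and driven by bounded coherent pulses, which act after a delay of $d$ steps. If the cavity is truncated and the measurement is non-degenerate, it is known that a Fock state can be stabilized for every $d$. We treat the degenerate case, where another Fock state has the same detection statistics as the target, with or without truncation. We assume that the measurement operators are invertible, that the target is an interior level which the measurement separates from the three levels on each side, and that no allowed non-zero pulse leaves it invariant. We prove that there is then a finite delay margin. It is governed by the best fourth-moment growth rate $\lambda(d)$ of a two-dimensional linear system. If $\lambda(d)<0$, a single controller makes every initial state converge almost surely to the target. If $\lambda(d)>0$, then under every causal controller a full-rank initial state converges with probability zero. The critical case $\lambda(d)=0$ is left open. At mid-fringe and for a small phase shift per photon, the margin is of the order of the inverse square of that shift. For a box counting photons modulo five we compute it exactly: a delay of one step can be compensated and a delay of two cannot.
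\end{abstract}

\section{Introduction}

Measurement-based feedback prepares non-classical states on demand, and each of its implementations has a latency. How much latency can be tolerated is a basic question of quantum control; delay is still listed among the open problems in the recent review~\cite{review}. Earlier work describes how a delay degrades a given feedback law~\cite{wang}, gives sufficient conditions for a law to withstand it~\cite{kashima}, and computes its effect on the optimal cost of linear systems~\cite{nishio}.

For the photon box~\cite{dotsenko,sayrin}, where quantum non-demolition (QND) measurements and coherent pulses are used to stabilize a Fock state, the known answer is that any latency can be tolerated. Amini, Mirrahimi and Rouchon~\cite{AMR} proved that a stochastic Smith predictor gives global almost sure convergence in the truncated cavity, whatever the delay. This was extended to general finite-dimensional QND systems and to imperfect detection in~\cite{amini13}. Without truncation and without delay, convergence with probability close to one is obtained in~\cite{somaraju}.

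These results need the measurement to separate the Fock states (in~\cite{somaraju}, at least those that are visited with appreciable probability). An atomic interferometer, however, has a periodic response. The experiment~\cite{guerlin} was designed to count photons modulo eight, and~\cite{sayrin} works close to the same setting. The target then has \emph{aliases}: other Fock states with the same detection statistics. Degenerate targets have been stabilized in other systems by a permanent drive that leaves the target invariant and expels the other states, as for the two-qubit states of~\cite{MvH}. A cavity offers no such drive, since every pulse displaces the target. So it is not clear that stabilization is possible, even without delay.

We show that it is possible for short delays and impossible for long ones. We work with the ideal model of~\cite{AMR}, truncated or not, with an interior target and under the assumptions A1--A3 of Section~\ref{sec:model}. As in~\cite{AMR}, stabilization means global almost sure convergence. To our knowledge, this is the first QND feedback system shown to have a non-zero finite delay margin that no controller can exceed.

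The mechanism is as follows. To rule out the aliases, a controller has to keep sending pulses, and these must become small. A pulse of amplitude $\eps$ changes the detection probabilities by an amount of order $\eps^2$ that depends on the photon number. About $\eps^{-4}$ such pulses are therefore needed. Each of them would eject the target with a probability of order $\eps^2$, unless its effect is undone by feedback. The question is whether feedback can lower this risk to $o(\eps^4)$, and this is a question about the \emph{fourth} moment of the linearized system. The almost sure Lyapunov exponent studied in~\cite{AMR} and the mean-square exponent can be made negative for every delay, and do not detect the margin. Delay-dependent mean-square criteria for classical linear systems with multiplicative noise are known~\cite{zhang}, and the use of many weak probes recalls interaction-free measurement~\cite{kwiat}. What is new here is the reduction, in both directions, of global almost sure stabilization to a fourth-moment problem.

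Section~\ref{sec:model} sets up the model. Section~\ref{sec:lin} defines the exponent $\lambda(d)$ and gives explicit tests for its sign (Proposition~\ref{prop:sign}). In Section~\ref{sec:short} we construct a globally stabilizing controller when $\lambda(d)<0$ (Theorem~\ref{thm:short}). In Section~\ref{sec:long} we prove that every controller fails when there is an alias and $\lambda(d)>0$ (Theorem~\ref{thm:long}). Section~\ref{sec:margin} deduces the existence and the size of the margin (Theorem~\ref{thm:margin}). The probabilistic results that we quote are collected in the appendix.

\section{The delayed Markov model}\label{sec:model}

\subsection{Dynamics and assumptions}

The cavity space has the orthonormal basis $\ket n$, $0\le n\le\nmax$, where $\nmax=\infty$ is allowed. We denote by $\nnn$ and $\aaa$ the number and annihilation operators, truncated if $\nmax<\infty$, and we set
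$$
D_\alpha=e^{\alpha\aaa^\dag-\alpha^*\aaa},\qquad M_g=\cos(\varphi_0+\vartheta\nnn),\qquad M_e=\sin(\varphi_0+\vartheta\nnn).
$$
At step $k$ a pulse $u_k\in\CC$ is applied and an atom gives the outcome $s_k\in\{g,e\}$:
\begin{equation}\label{eq:main}
\rho_{k+\frac12}=D_{u_k}\rho_kD_{u_k}^\dag,\qquad
\rho_{k+1}=\frac{M_{s_k}\rho_{k+\frac12}M_{s_k}}{\tr{M_{s_k}\rho_{k+\frac12}M_{s_k}}}.
\end{equation}
The denominator is the conditional probability of $s_k$.

Let $\FF_k$ be the $\sigma$-field generated by $s_0,\dots,s_{k-1}$, trivial for $k\le0$. A \emph{$d$-input} is a sequence $(u_k)$ in which $u_k$ is $\FF_{k-d}$-measurable. A \emph{$d$-controller} is a $d$-input with $|u_k|\le\bar\alpha$, where $\bar\alpha>0$ is fixed. This covers every causal law with delay $d$, whatever its memory, filter or predictor. For a given controller, $\PP_\rho$ and $\EE_\rho$ refer to the law of the outcomes when $\rho_0=\rho$, and $\PP_m=\PP_{\ket m\bra m}$. To \emph{restart} a process at time $t$ is to fix $s_0,\dots,s_{t-1}$ and take $t$ as the new origin of time. A restarted $d$-input is a $d$-input.

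The target is $\bar\rho=\ket\nb\bra\nb$, with $1\le\nb<\nmax$. Convergence to $\bar\rho$ in trace norm is equivalent to convergence to zero of the infidelity $\iota(\rho)=1-\bket{\nb|\rho|\nb}$. We say that $\bar\rho$ is \emph{stabilizable with delay $d$} if some $d$-controller gives $\rho_k\to\bar\rho$ almost surely for every initial state. Put $\varphi_n=\varphi_0+n\vartheta$ for $n\in\mathbb Z$, and $\varphi=\varphi_{\nb}$. We use three assumptions.
\begin{itemize}
\item[\bf A1] $M_g$ and $M_e$ have bounded inverses.
\item[\bf A2] $\cos^2\varphi_{\nb+j}\ne\cos^2\varphi$ for $1\le|j|\le3$.
\item[\bf A3] $|\bket{\nb|D_\alpha|\nb}|<1$ for $0<|\alpha|\le\bar\alpha$.
\end{itemize}
A1 and A2 are in force throughout. A1 is also assumed in~\cite{AMR}, and A2 replaces the non-degeneracy required there. A3 only excludes artifacts of the truncation. It holds if $\nmax=\infty$, because $D_\alpha$ then has no eigenvector. It holds if $2\bar\alpha\sqrt{\nmax}<\pi$, because $D_\alpha$ then has the same eigenvectors as its generator.

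Let $\Al$ be the set of levels $m$ with $\cos^2\varphi_m=\cos^2\varphi$. An \emph{alias} is an element of $\Al$ other than $\nb$. If $\nmax=\infty$, then A1 forces $\vartheta/\pi$ to be rational, and there are infinitely many aliases. For $\vartheta=\pi/8$, which counts photons modulo eight, A1 and A2 hold for all but finitely many values of $\varphi$ modulo $\pi$.

\subsection{A reference law}

Let $\QQ$ be the law under which the $s_k$ are independent and equal to $g$ with probability $\cos^2\varphi$. The symbols $\EE$ and $\|\cdot\|_p$, $p>1$, refer to $\QQ$. Set $\xi(g)=-\tan\varphi$, $\xi(e)=\cot\varphi$, $\xi_k=\xi(s_k)$, and
$$
c=\cos\vartheta,\qquad\sigma=\sin\vartheta,\qquad\kappa=2\cot2\varphi,\qquad b_j(\xi)=\cos j\vartheta+\xi\sin j\vartheta .
$$
Then $\EE\xi=0$ and $\xi^2=1+\kappa\xi$, so that $\EE b_j^2=1$. The two values of $b_j$ are $\cos\varphi_{\nb+j}/\cos\varphi$ and $\sin\varphi_{\nb+j}/\sin\varphi$. A2 implies that $\sin2\vartheta\neq0$ and that $|b_j|$ is not constant for $1\le|j|\le3$. For these $j$, Jensen's inequality gives
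\begin{equation}\label{eq:jensen}
\EE|b_j|^r<1\quad(0<r<2),\qquad\EE|b_j|^r>1\quad(r>2).
\end{equation}

Fix $m\in\Al$ and put $A_s=M_s/\bket{m|M_s|m}$. Either $\varphi_m\equiv\varphi$ modulo $\pi$, and $A_s$ multiplies $\ket{m+j}$ by $b_j(\xi(s))$; or $\varphi_m\equiv-\varphi$, and it multiplies $\ket{m+j}$ by $b_{-j}(\xi(s))$. We call the latter the mirror case. The trajectory starting from $\ket m$ is represented by the unnormalized vectors
\begin{equation}\label{eq:psi}
\psi_0=\ket m,\qquad\psi_{k+1}=A_{s_k}D_{u_k}\psi_k ,
\end{equation}
and $\|\psi_k\|^2$ is the density of $\PP_m$ with respect to $\QQ$ on $\FF_k$. Since $M_g^2+M_e^2=\II$, every $\FF_k$-measurable vector $\chi$ satisfies
\begin{equation}\label{eq:iso}
\EE\big(\|A_{s_k}\chi\|^2\,\big|\,\FF_k\big)=\|\chi\|^2 .
\end{equation}
We shall expand $D_\alpha$ only on vectors $\chi$ supported by a fixed finite set of levels. By unitarity, the Taylor remainder of order $l$ is then at most $C|\alpha|^l\|\chi\|$ for all $\alpha$, also when $\nmax=\infty$.

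\subsection{Dependence on the initial state}

We say that a state has \emph{full rank} if its kernel is trivial; a thermal state is an example. The next lemma is a pathwise version, valid in any dimension, of the separation principle of~\cite[Theorem 3]{AMR}. The absolute continuity argument is standard in filtering~\cite{vH}.

\begin{lem}\label{lem:sep}
Fix a controller and a full-rank state $\rho_*$. Let $G$ be the set of outcome sequences along which the trajectory from $\rho_*$ converges to $\bar\rho$. For every state $\rho$ we have $\PP_\rho\ll\PP_{\rho_*}$, and the trajectory from $\rho$ converges to $\bar\rho$ $\PP_\rho$-almost surely on $G$.
\end{lem}

\begin{proof}
Let $W_k=M_{s_{k-1}}D_{u_{k-1}}\cdots M_{s_0}D_{u_0}$. For a positive trace-class operator $X$, put
$$
\ell_k(X)=\frac{\tr{W_kXW_k^\dag}}{\tr{W_k\rho_*W_k^\dag}},\qquad
\ell'_k(X)=\frac{\tr{(\II-\bar\rho)W_kXW_k^\dag}}{\tr{W_k\rho_*W_k^\dag}} .
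$$
Under $\PP_{\rho_*}$, $\ell_k(X)$ is a martingale of mean $\tr X$. Let $X_j$ be the compression of $\rho$ to the first $j$ eigenvectors of $\rho_*$. Then $X_j\to\rho$ in trace norm, and $X_j\le K_j\rho_*$ for some constant $K_j$. Hence $\ell'_k(X_j)\to0$ on $G$ as $k\to\infty$. Since $\ell'_k(\rho)\le\ell'_k(X_j)+\ell_k(|\rho-X_j|)$, the maximal inequality shows that $\ell'_k(\rho)\to0$ $\PP_{\rho_*}$-almost surely on $G$.

The martingale $\ell_k(\rho)$ is approximated in $L^1$, uniformly in $k$, by the bounded martingales $\ell_k(X_j)$. It is therefore uniformly integrable. So $\PP_\rho\ll\PP_{\rho_*}$, with a density $\lim\ell_k(\rho)$ that is $\PP_\rho$-almost surely positive. The infidelity of the trajectory from $\rho$ is $\ell'_k(\rho)/\ell_k(\rho)$, and the claim follows.
\end{proof}

\section{Linearized dynamics}\label{sec:lin}

\subsection{The fourth-moment exponent}

For $x=(x^+,x^-)\in\CC^2$, put $Jx=(x^+\aaa^\dag-(x^-)^*\aaa)\ket m$, with $x^+$ and $x^-$ exchanged in the mirror case. To first order in the pulses, the solution of~\eqref{eq:psi} is $\ket m+Jx_k$, where
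\begin{equation}\label{eq:lin}
x_0=0,\qquad x^\pm_{k+1}=b_{\pm1}(\xi_k)\,(x_k^\pm+u_k).
\end{equation}
Up to scaling, these are the two coherences that appear in the local analysis of~\cite{AMR}. The system is the same for all $m\in\Al$. We call $x$ the \emph{response} to $u$, and we define
\begin{equation}\label{eq:lambda}
\lambda(d)=\inf_{u\ne0}\ \limsup_{k\to\infty}\frac1k\log\EE|x_k|^4 .
\end{equation}
The infimum is over all $d$-inputs that are not identically zero. The number $\lambda(d)$ depends only on $(\varphi,\vartheta,d)$ and is non-decreasing in $d$.

It is often simpler to use $y_k=x_k+u_k\one$, where $\one=(1,1)$. It obeys
\begin{equation}\label{eq:y}
y_{k+1}=B_ky_k+u_{k+1}\one,\qquad B_k=\mathrm{diag}\big(b_1(\xi_k),b_{-1}(\xi_k)\big).
\end{equation}
By A1, $B_k$ is invertible, so $x$ and $y$ have the same exponent. Note also that $|u_{k+1}|\le C(|y_k|+|y_{k+1}|)$. In the coordinates $U=(y^++y^-)/2$ and $V=(y^+-y^-)/2$,
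\begin{equation}\label{eq:UV}
U_{k+1}=cU_k+\sigma\xi_kV_k+u_{k+1},\qquad V_{k+1}=cV_k+\sigma\xi_kU_k .
\end{equation}

\begin{prop}\label{prop:sign}
\begin{itemize}
\item[(a)] If $9(1+\kappa^2)(1-c^{2d})<1$, then $\lambda(d)<0$. In particular $\lambda(0)<0$.
\item[(b)] Let $\beta$ be real, with $1+\beta\xi>0$ for both outcomes. Then $\lambda(d)>0$ as soon as
\begin{equation}\label{eq:test}
\sigma^2(1+\kappa\beta-\beta^2)\sum_{i=1}^d\frac{(c+\beta\sigma)^{2(i-1)}}{(1+\beta^2)^{i/2}}>1 .
\end{equation}
\item[(c)] $\lambda(d)>0$ for all large $d$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Take $u_0=1$. For $k\ge1$, choose $u_k$ so that the prediction $\EE(U_k|\FF_{k-d})$ vanishes. For $k>d$ this gives
$$
U_k=\sigma\sum_{i=1}^dc^{i-1}\xi_{k-i}V_{k-i}.
$$
Put $K=3\|\xi\|_4^2=3\sqrt{1+\kappa^2}$. Inequality~\eqref{eq:rio}, applied to this sum and to~\eqref{eq:UV}, yields
$$
\|U_k\|_4^2\le K\sigma^2\sum_{i=1}^dc^{2(i-1)}\|V_{k-i}\|_4^2,\qquad
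\|V_{k+1}\|_4^2\le c^2\|V_k\|_4^2+K\sigma^2\|U_k\|_4^2 .
$$
The resulting recursion for $\|V_k\|_4^2$ has non-negative coefficients whose sum is $c^2+K^2\sigma^2(1-c^{2d})<1$. So $V$ and $U$ decay exponentially in $L^4$.

(b) Let $\EE^\beta$ be the expectation with density $\prod_{j<k}(1+\beta\xi_j)$ on $\FF_k$. Under it the $\xi_j$ are independent, and $b_1$ has mean $c_\beta=c+\beta\sigma$ and variance $\sigma_\beta^2=\sigma^2(1+\kappa\beta-\beta^2)$. Iterating~\eqref{eq:y} over $d$ steps, we see that $y_k^+$ is the sum of an $\FF_{k-d}$-measurable term and of the orthogonal terms $c_\beta^{i-1}(b_1(\xi_{k-i})-c_\beta)y^+_{k-i}$, $1\le i\le d$. Here $y_k=0$ for $k<0$. Thus, for every $d$-input, $Y_k=\EE^\beta|y_k^+|^2$ satisfies
$$
Y_k\ge\sigma_\beta^2\sum_{i=1}^dc_\beta^{2(i-1)}Y_{k-i}.
$$
If $u\neq0$, then $Y_k>0$ from some time on. By~\eqref{eq:test} there is $r>\sqrt{1+\beta^2}$ with $\sigma_\beta^2\sum_{i=1}^dc_\beta^{2(i-1)}r^{-i}\ge1$. By induction, $Y_k$ is eventually at least a positive multiple of $r^k$. The Cauchy--Schwarz inequality gives $Y_k^2\le(1+\beta^2)^k\,\EE|y_k|^4$. Hence $\lambda(d)\ge\log(r^2/(1+\beta^2))>0$.

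(c) For small $\beta$, the left side of~\eqref{eq:test} tends, as $d\to\infty$, to
$$
\frac{\sigma^2(1+\kappa\beta-\beta^2)}{\sqrt{1+\beta^2}-(c+\beta\sigma)^2}.
$$
At $\beta=0$ this function equals $1$ and has derivative $(\sin2\vartheta+\kappa\sigma^2)/\sigma^2$. The derivative is non-zero, because
\begin{equation}\label{eq:b1}
b_1^2=1+(\sin2\vartheta+\kappa\sigma^2)\,\xi
\end{equation}
is not constant. So a small $\beta$ of the right sign satisfies~\eqref{eq:test} for large $d$.
\end{proof}

\begin{rem}
In $L^2$, the computation in (a) holds with $K=1$. The predictor therefore stabilizes~\eqref{eq:lin} in mean square for every delay.
\end{rem}

\subsection{Continuation of trajectories}

A \emph{linear trajectory} is a solution of~\eqref{eq:y} with a deterministic $y_0\in\CC^2$ and a $d$-input $(u_k)_{k\ge1}$. For $\omega>0$, let $\TT_\omega$ be the space of those with $\sum_k\omega^{-k}\EE|y_k|^4<\infty$. It is a vector space, and it is stable under restarts. A trajectory is \emph{decaying} if it belongs to $\TT_\omega$ for some $\omega<1$.

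\begin{lem}\label{lem:cont}
If $\lambda(d)<0$, any $y_0$ and any finite $d$-input $u_1,\dots,u_K$ can be continued into a decaying trajectory. If $\lambda(d)>0$, then $\TT_\omega=\{0\}$ for some $\omega>1$.
\end{lem}

\begin{proof}
If $d=0$, then $\lambda(d)<0$, and we continue by imposing $U_k=0$ in~\eqref{eq:UV}. Let $d\ge1$, and suppose that $\TT_\omega\ne\{0\}$ for some $\omega<\min_\pm\EE b_{\pm1}^4$. We show that all finite data can be continued in $\TT_\omega$.

Let $\mathcal L$ be the space of initial values of those elements of $\TT_\omega$ for which $u_1=\dots=u_{d-1}=0$. Take $y\in\TT_\omega$. Since $u_1,\dots,u_d$ are deterministic, the difference of its two restarts at time $1$ has its first $d-1$ inputs equal to zero. It starts from a non-zero multiple of $(y_0^+,-y_0^-)$. So this vector lies in $\mathcal L$ and, repeating the operation, so does $y_0$. By restarting, $\mathcal L$ contains $(z^+,0)$ and $(0,z^-)$ for every value $z$ taken by an element of $\TT_\omega$.

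Thus $\mathcal L$ contains a coordinate vector, say $(1,0)$. The corresponding trajectory has a non-zero input, because $\omega<\EE b_1^4$. At the first time $k$ at which $u_k$ is not identically zero, $y_k^-=u_k$. Hence $(0,1)\in\mathcal L$ and $\mathcal L=\CC^2$. Now, given $y_0,u_1,\dots,u_K$, continue on each atom of $\FF_K$ by an element of $\TT_\omega$ that starts from $y_K$ and whose first $d-1$ inputs vanish. This defines a $d$-input, and the trajectory is in $\TT_\omega$.

Recall that $\min_\pm\EE b_{\pm1}^4>1$. If $\lambda(d)<0$, the above applies with some $\omega<1$. If $\lambda(d)>0$, take $\omega>1$ below both this minimum and $e^{\lambda(d)}$. If $\TT_\omega$ were not $\{0\}$, it would contain a trajectory with $y_0=\one$. This is a response with $u_0=1$ and exponent at most $\log\omega$, which contradicts~\eqref{eq:lambda}.
\end{proof}

\section{Feedback stabilization with short delays}\label{sec:short}

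\begin{thm}\label{thm:short}
Let $1\le\nb<\nmax\le\infty$ and $\bar\alpha>0$, and assume A1 and A2. If $\lambda(d)<0$, there is a $d$-controller under which $\rho_k\to\bar\rho$ almost surely for every initial state.
\end{thm}

No bound on the initial energy is required. The proof consists of five lemmas:
\begin{itemize}
\item Lemmas~\ref{lem:mu} and~\ref{lem:cancel} show that feedback can undo a pulse to first order and, as accurately as we wish, to second order;
\item Lemma~\ref{lem:probe} turns this into a probe of amplitude $\eps$ whose risk is a small multiple of $\eps^4$;
\item Lemma~\ref{lem:test} repeats the probe to recognize the target while hardly disturbing the photon number;
\item Lemma~\ref{lem:global} alternates such tests with kicks and proves convergence.
\end{itemize}
We assume $\lambda(d)<0$ in the rest of this section.

\subsection{Cancellation of the second-order terms}

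A \emph{loop} is a $d$-input $v$, with $v_k=0$ for $k<d$, whose response is decaying. The norms $\|v_k\|_4$, $\|x_k\|_4$ and $\|y_k\|_4$ then decrease exponentially. Loops form a complex vector space. Because of the $d$ initial zeros, a loop started at time $t$ and multiplied by an $\FF_t$-measurable number is again a loop.

The second-order amplitudes on the levels $m\pm2$ are given by
$$
w^\pm_0=0,\qquad w^\pm_{k+1}=b_{\pm2}(\xi_k)(w_k^\pm+r_k^\pm),\qquad
r_k^\pm=v_kx_k^\pm+\tfrac12v_k^2=\tfrac12\big((y_k^\pm)^2-(x_k^\pm)^2\big).
$$
Put $\Lambda_k^\pm=\prod_{j<k}b_{\pm2}(\xi_j)$. For a loop, $\sum_k\|r_k^\pm\|_2<\infty$. Since $\EE b_{\pm2}^2=1$, the following limits exist:
$$
\Res(v)=\lim_k\EE|w_k|^2,\qquad
\mu_\pm(v)=\lim_k\EE(\Lambda_k^\pm w_k^\pm)=\sum_k\EE(\Lambda^\pm_kr^\pm_k).
$$

\begin{lem}\label{lem:mu}
There is a loop with $\mu_+\ne0$ and $\mu_-\neq0$.
\end{lem}

\begin{proof}
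The $\mu_\pm$ are quadratic forms on the space of loops, so it suffices to show that neither vanishes identically. We treat $\mu_+$; the other case follows by changing $\vartheta$ into $-\vartheta$. The second expression for $r_k^+$ gives
$$
\mu_+=\tfrac12\big(1-\EE(b_2b_1^2)\big)S,\qquad S=\sum_k\EE\big(\Lambda_k^+(y_k^+)^2\big).
$$
By~\eqref{eq:b1}, $1-\EE(b_2b_1^2)=-2\sigma^2\sin2\varphi_{\nb+1}/\sin2\varphi$, which is non-zero by A1. Suppose that $S=0$ for all loops.

The sum $S$ is defined for every decaying trajectory. We claim that it depends only on the data $(y_0,u_1,\dots,u_d)$. Fix an atom of $\FF_{d+1}$ on which $\Lambda^+_{d+1}\ne0$. For a loop, $y^\pm_{d+1}=b_{\pm1}(\xi_d)v_d+v_{d+1}$, and $b_1\neq b_{-1}$ for both outcomes. So deterministic values of $v_d,\dots,v_{2d+1}$ produce any prescribed data at time $d+1$ on this atom. By Lemma~\ref{lem:cont} they extend to a loop. On the atom, we may replace the rest of this loop by any decaying trajectory with the same data, and we still have a loop. The total sum is zero in each case, which proves the claim.

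By Lemma~\ref{lem:cont} all data occur. So $S$ is a quadratic form $S(y^+,y^-,z_1,\dots,z_d)$ on $\CC^{d+2}$. Restarting at time $1$ a decaying trajectory whose first inputs are $z_1,\dots,z_{d+1}$, we get the polynomial identity
$$
S(y^+,y^-,z_1,\dots,z_d)=(y^+)^2+\EE\Big(b_2\,S(b_1y^++z_1,\,b_{-1}y^-+z_1,\,z_2,\dots,z_{d+1})\Big).
$$
Let $S_{++}$, $S_{+-}$ and $S_j$ be the coefficients of $(y^+)^2$, $y^+y^-$ and $y^+z_j$ on the left, so that $S_{d+1}=0$. Using $\EE(b_2b_1)=c$, we obtain
$$
S_{++}=1+S_{++}\EE(b_2b_1^2),\quad S_{+-}=S_{+-}\EE(b_2b_1b_{-1}),\quad S_1=c(2S_{++}+S_{+-}),\quad S_{j+1}=cS_j .
$$
The first relation gives $S_{++}\ne0$. Since $c\neq0$, the last two give $S_{+-}=-2S_{++}$. The second then forces $\EE(b_2b_1b_{-1})=1$. But
$$
\EE(b_2b_1b_{-1})=1-\sin2\vartheta\,(\sin2\vartheta+\kappa\sigma^2),
$$
which differs from $1$ by A2 and~\eqref{eq:b1}.
\end{proof}

\begin{lem}\label{lem:cancel}
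The infimum of $\Res(v)$ over the loops with $v_d=1$ and $v_{d+1}=0$ is zero.
\end{lem}

\begin{proof}
Such loops exist by Lemma~\ref{lem:cont}. Let $v$ be one of them, with $\Res(v)>0$. Let $v^\circ$ be the loop of Lemma~\ref{lem:mu}, with associated quantities $w^\circ$, $\mu_\pm$ and $\Res^\circ\ge|\mu_+|^2+|\mu_-|^2$. For a large time $t$, choose an $\FF_t$-measurable $\zeta$ such that
$$
\zeta^2=-Z_t/\Res^\circ,\qquad Z_t=\mu_+^*w_t^++\mu_-^*w_t^- .
$$
The norm $\|\zeta\|_4$ is bounded uniformly in $t$. Let $v'$ be the sum of $v$ and of $\zeta$ times the loop $v^\circ$ started at time $t$. It is a loop, with $v'_d=1$ and $v'_{d+1}=0$.

For $k\ge t$, the second-order amplitudes of $v'$ are
$$
w_t^\pm\prod_{t\le j<k}b_{\pm2}(\xi_j)+\zeta^2\,w^{\circ\pm}_{k-t}(s_t,s_{t+1},\dots),
$$
up to an error driven by the terms that contain a factor $v_j$ or $x_j$ with $j\ge t$. By H\"older's inequality, this error tends to zero in $L^2$ as $t\to\infty$, uniformly in $k$. The outcomes from time $t$ on are independent of $\FF_t$, so
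$$
\Res(v')=\Res(v)+2\,\mathrm{Re}\,\EE(\zeta^2Z_t^*)+\Res^\circ\,\EE|\zeta|^4+o(1)=\Res(v)-\frac{\EE|Z_t|^2}{\Res^\circ}+o(1).
$$

Put $\mu=\min|\mu_\pm|$ and $z_t=\mathrm{Re}\,\big(\mu_+^*\mu_-\EE(w_t^+(w_t^-)^*)\big)$. Then $\EE|Z_t|^2\ge\mu^2\,\EE|w_t|^2+2z_t$. The sequence $z_t$ is bounded, and $z_{t+1}=z_t\cos4\vartheta+o(1)$ because $\EE(b_2b_{-2})=\cos4\vartheta$. As $\cos4\vartheta\ne1$, its Ces\`aro means tend to zero, and so $\limsup z_t\ge0$. For a suitable $t$ we thus have
$$
\Res(v')\le\Big(1-\frac{\mu^2}{2\Res^\circ}\Big)\Res(v).
$$
The factor does not depend on $v$, and the construction can be repeated.
\end{proof}

\subsection{A nearly non-demolition test of the target}

\begin{lem}\label{lem:probe}
Let $\Al'\subset\Al$ be finite and let $\delta>0$. For every small enough $\eps>0$ there is a finite $d$-input $u_0,\dots,u_{L-1}$, called a probe, such that:
\begin{itemize}
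\item $u_k=0$ for $k<d$, $u_d=\eps$ and $u_{d+1}=0$;
\item $\sum_k|u_k|\le\delta$ for all outcomes;
\item starting from $\ket m$ with $m\in\Al'$, the expected population outside $\ket m$ at time $L$ is at most $\delta\eps^4$.
\end{itemize}
\end{lem}

\begin{proof}
Below, $C$ depends only on $\Al'$. Let $\eta>0$. Take a loop $v$ as in Lemma~\ref{lem:cancel} with $\Res(v)<\eta^2$, and then $K>d+1$ such that
$$
\|w_K\|_2\le\eta,\qquad\sum_{k\ge K}\big\||v_k|(|v_k|+|x_k|)\big\|_2\le\eta .
$$
Let $\tau$ be the first $k$ with $\eps\sum_{i\le k}|v_i|>\delta$. Put $u_k=\eps v_k1_{k<\tau}$ and $L=\lceil1/\eps\rceil$. This is a $d$-input. For small $\eps$ we have $L>K$, and $\tau>K$ for all outcomes. So the first two properties hold.

The Taylor expansion of~\eqref{eq:psi} over the first $K$ steps reads
$$
\psi_K=(1+\eps^2h)(\ket m+\eps Jx_K)+\eps^2\big(w_K^+(\aaa^\dag)^2+(w_K^-)^*\aaa^2\big)\ket m+O(\eps^3),
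$$
with $w^+$ and $w^-$ exchanged in the mirror case. The scalar $h$ is $\FF_K$-measurable and does not depend on $\eps$. Let $\tilde x$ be the response to $(v_k1_{k<\tau})$, and put $\chi_k=(1+\eps^2h)(\ket m+\eps J\tilde x_k)$ for $k\ge K$. Then
$$
\|A_{s_k}D_{u_k}\chi_k-\chi_{k+1}\|_2\le C\eps^2\big\||v_k|(|v_k|+|x_k|)\big\|_2 .
$$
By~\eqref{eq:iso}, each step is an isometry of $L^2$. The errors therefore add up, and $\|\psi_L-\chi_L\|_2\le C\eta\eps^2+O(\eps^3)$.

The variables $\sum_k|v_k|$ and $\sup_k|x_k|$ are in $L^4$. In particular $\QQ(\tau<\infty)=o(\eps^4)$. There is no input from time $\tau$ on, and $\EE b_{\pm1}^2=1$, so
$$
\EE|\tilde x_L|^2=\EE|x_{L\wedge\tau}|^2\le\EE|x_L|^2+\big\|\sup_k|x_k|\big\|_4^2\;\QQ(\tau<\infty)^{1/2}=o(\eps^2).
$$
The expected population outside $\ket m$ is $\|(\II-\ket m\bra m)\psi_L\|_2^2$, which is thus at most $(C\eta+o(1))^2\eps^4$. It remains to choose $\eta$ with $C^2\eta^2<\delta$.
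\end{proof}

The controller is built from three kinds of \emph{blocks}: an idle step, a probe, and a \emph{kick}, which is one step with a pulse of fixed modulus $\alpha_0\in(0,\bar\alpha]$. For the moment, we multiply all the pulses of a block starting at time $k$ by $e^{i\Theta_k}$, where the $\Theta_k$ are independent uniform angles.

Let $W_{\mathbf s}$ be the product of the operators of a block, for the outcome string $\mathbf s$. The phase turns it into $e^{i\Theta\nnn}W_{\mathbf s}e^{-i\Theta\nnn}$. Averaged over $\Theta$, the unnormalized population of level $m'$ after the block is
\begin{equation}\label{eq:hmm}
\sum_m|\bket{m'|W_{\mathbf s}|m}|^2\,\bket{m|\rho|m}.
\end{equation}
We choose the blocks from past outcomes only. The law of the outcomes, and the mean populations between blocks, are then those of a classical hidden Markov model. Its \emph{hidden level} has the initial law $\bket{m|\rho_0|m}$. In each block it moves from $m$ to $m'$, emitting $\mathbf s$, with probability $|\bket{m'|W_{\mathbf s}|m}|^2$.

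\begin{lem}\label{lem:test}
Let $M\ge\nb$ and $0<\delta\le\min(1,\bar\alpha)$. There is a test of fixed duration, made of idle steps and probes and compatible with the delay, which ends by accepting or rejecting and has the following properties.
\begin{itemize}
\item From any hidden level $m\le M$, it is correct with probability at least $1-\delta$. Here correct means that the final level is $m$ and that the test accepts exactly when $m=\nb$.
\item It runs either no probe, and then rejects, or a fixed number $r$ of identical probes. Each has total amplitude at most $\delta$ and moves the level $\nb$ with probability at most $\delta/r$.
\end{itemize}
\end{lem}

\begin{proof}
The test starts with idle steps. They leave the level $m$ unchanged and give independent outcomes of law $q_m=(\cos^2\varphi_m,\sin^2\varphi_m)$. We take enough of them to decide whether $m\in\Al$ with error at most $\delta/4$, for all $m\le M$, and then wait $d$ steps. If the answer is negative, the test stays idle and rejects.

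Otherwise it runs $r$ probes, and records in each one the pair of outcomes at its steps $d$ and $d+1$. Write $\bar q_n=q_n\otimes q_n$. From a level $m\in\Al'=\Al\cap[0,M]$, this pair has the law
$$
\pi_m=\sum_n|\bket{n|D_\eps|m}|^2\,\bar q_n
=\bar q_{\nb}+\eps^2\gamma_m^+(\bar q_{\nb+1}-\bar q_{\nb})+\eps^2\gamma_m^-(\bar q_{\nb-1}-\bar q_{\nb})+O(\eps^3).
$$
The unordered pair $\{\gamma_m^+,\gamma_m^-\}$ is $\{m+1,m\}$, or $\{0,m\}$ if $m=\nmax$. For $m\neq\nb$ it differs from $\{\nb+1,\nb\}$. The laws $q_{\nb-1},q_{\nb},q_{\nb+1}$ are distinct, by A2 and because $\sin2\varphi\sin2\vartheta\ne0$. Their tensor squares are therefore linearly independent, by Vandermonde's determinant. So there is $c_0>0$ such that $|\pi_m-\pi_{\nb}|\ge2c_0\eps^2$ for all small $\eps$ and all aliases $m\le M$.

Put $T=4/(\delta c_0^2)$ and $r=\lceil T\eps^{-4}\rceil$. Take the probe of Lemma~\ref{lem:probe} with $\delta/(4T+4)$ in place of $\delta$. Accept if the empirical law of the $r$ pairs is at Euclidean distance less than $c_0\eps^2$ from $\pi_{\nb}$. End with $d$ idle steps, so that the verdict is available.

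As long as the level does not move, the probes can be coupled with $r$ independent probes started from $m$. The level moves with probability at most $r\delta\eps^4/(4T+4)\le\delta/4$. For independent probes, Chebyshev's inequality bounds the probability of a wrong verdict by $1/(rc_0^2\eps^4)\le\delta/4$.
\end{proof}

\subsection{Global convergence}

A kick moves the hidden level with the kernel $P(m,m')=|\bket{m'|D_{\alpha_0}|m}|^2$. We need $P$ to be irreducible and recurrent.

If $\nmax<\infty$, it suffices to take $\alpha_0$ small, so that $P$ is positive between neighbouring levels. If $\nmax=\infty$, displacements compose up to a phase. By~\eqref{eq:hmm}, $P^l(m,m')$ is then the mean of $|\bket{m'|D_{\Sigma_l}|m}|^2$, where $\Sigma_l$ is the planar random walk with steps $\alpha_0e^{i\Theta}$. The variable $\Sigma_2$ has a density and the matrix element is a non-zero real-analytic function, so $P^2(m,m')>0$. Moreover $|\bket{\nb|D_\alpha|\nb}|^2\ge\frac12$ near $\alpha=0$. The Chung--Fuchs theorem gives $\sum_lP^l(\nb,\nb)=\infty$, which is recurrence.

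Fix a full-rank state $\rho_*$. In this subsection $\PP$ is the joint law of the phases and outcomes, or of the hidden model, with initial state $\rho_*$. The controller works in rounds $j=1,2,\dots$, which start at deterministic times $t_j$.
\begin{quote}
In round $j$, run the test of Lemma~\ref{lem:test} with parameters $M_j$ and $\delta_j=2^{-j}\min(1,\bar\alpha)$. Then apply a kick if it rejects, and an idle step if it accepts.
\end{quote}
The law of the hidden level $n_j$ at time $t_j$ depends only on the earlier rounds. We choose $M_j\ge\nb$ recursively so that $\PP(n_j>M_j)\le2^{-j}$.

\begin{lem}\label{lem:global}
Under this controller, the trajectory from $\rho_*$ converges almost surely to $\bar\rho$.
\end{lem}

\begin{proof}
By the Borel--Cantelli lemma, almost surely all but finitely many tests are correct. Given $n_j=m\ne\nb$, the probability that test $j$ is correct and that $n_{j+1}=m'$ is at most $P(m,m')$. By recurrence, for each $j_0$ it has probability zero that all tests from $j_0$ on are correct while $n_j\neq\nb$ for all $j\ge j_0$. A correct test at the level $\nb$ is followed by no kick. So, almost surely, $n_j=\nb$ and the test accepts for all large $j$. If $E_j$ is the event that some test of index at least $j$ rejects, we obtain
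$$
\PP(E_j)\to0,\qquad\PP(n_j\ne\nb)\to0 .
$$

We now pass to the actual state $\rho_k$, which depends on the phases, and to all times $k$. Fix $j$. Consider the auxiliary controller which, from time $t_j$ on, runs all the probes and never kicks. It can be coupled with the true one so that the trajectories coincide outside $E_j$.

The mean of $\iota(\rho_{t_j})$ is $\PP(n_j\ne\nb)$. An idle step preserves the conditional mean of $\iota$. By~\eqref{eq:hmm}, a probe raises it by at most the probability of moving the level $\nb$. These probabilities add up to at most $\sum_{i\ge j}\delta_i=2\delta_j$. So, under the auxiliary controller, the mean of $\iota$ is at most $\PP(n_j\ne\nb)+2\delta_j$ at every bounded stopping time that is at least $t_j$ and falls between two blocks.

Inside a probe, measurements preserve the conditional mean of $\iota$, and a pulse $u$ changes $\iota$ by at most $2\sqrt{2\nb+1}\,|u|$. The total amplitude of the probe is at most $\delta_j$. We compare an arbitrary bounded stopping time $\tau\ge t_j$ with the end of the current block, and find that the mean of $\iota(\rho_\tau)$ is at most $\PP(n_j\ne\nb)+C\delta_j$. Stopping when $\iota$ first exceeds $\eta>0$, and returning to the true controller, we get
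$$
\PP\Big(\sup_{k\ge t_j}\iota(\rho_k)>\eta\Big)\le\PP(E_j)+\frac{\PP(n_j\neq\nb)+C\delta_j}{\eta}.
$$
The right side tends to zero as $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
By Fubini's theorem, the conclusion of Lemma~\ref{lem:global} holds for almost every fixed sequence of phases. Such a sequence defines a deterministic $d$-controller. Lemma~\ref{lem:sep} extends the convergence from $\rho_*$ to every initial state.
\end{proof}

\section{The obstruction for long delays}\label{sec:long}

\begin{thm}\label{thm:long}
Let $1\le\nb<\nmax\le\infty$, assume A1--A3, and suppose that the target has an alias. If $\lambda(d)>0$, then for every $d$-controller and every full-rank initial state,
$$
\PP_{\rho_0}(\rho_k\to\bar\rho)=0 .
$$
\end{thm}

The controller may be tailored to $\rho_0$. Randomizing it does not help, since one can condition on the random seed. The proof rests on three lemmas:
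\begin{itemize}
\item Lemma~\ref{lem:expand} shows that the growth of the fourth moment persists for some moment $p<4$, and under small perturbations of the linear system;
\item Lemma~\ref{lem:sum} deduces that convergence to the target forces $\sum|u_k|^p<\infty$;
\item Lemma~\ref{lem:trap} shows that such pulses cannot dislodge an alias while the linear response stays small.
\end{itemize}

\subsection{Convergence forces summable pulses}

\begin{lem}\label{lem:expand}
If $\lambda(d)>0$, there are $p\in(3,4)$, $\eta_0>0$, an integer $l$ and positive weights $\nu_1,\dots,\nu_l$ of sum $1$ with the following property. If an adapted process $y$ and a $d$-input $u$ satisfy
$$
|y_{k+1}-B_ky_k-u_{k+1}\one|\le\eta_0|u_{k+1}|\qquad(0\le k<l),
$$
then $\sum_{k=1}^l\nu_k\,\EE|y_k|^p\ge4|y_0|^p$.
\end{lem}

\begin{proof}
Take $\omega>1$ from Lemma~\ref{lem:cont}. Consider the infimum of $\sum_{k=1}^l\omega^{-k}\EE|y_k|^4$ over the linear trajectories with $|y_0|=1$. It tends to infinity with $l$. Otherwise, since each $\FF_k$ is finite, a diagonal extraction would give a non-zero element of $\TT_\omega$. As $\sum\omega^{-k}<\infty$, we can fix $l$, and weights proportional to $\omega^{-k}$, such that the conclusion holds for $(p,\eta_0)=(4,0)$ with the factor $5$ instead of $4$.

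Suppose that the lemma failed along a sequence $(p,\eta_0)\to(4,0)$. Normalize the counterexamples by $|y_0|=1$. Then $y_1,\dots,y_l$ are bounded, and so are $u_1,\dots,u_l$. A limit point contradicts the inequality with the factor $5$.
\end{proof}

\begin{lem}\label{lem:sum}
Assume A3 and $\lambda(d)>0$. For every $d$-controller and every pure initial state, $\sum_k|u_k|^p<\infty$ almost surely on the event $\{\rho_k\to\bar\rho\}$.
\end{lem}

\begin{proof}
On this event $\rho_{k+\frac12}\to\bar\rho$ by A1. Hence $|\bket{\nb|D_{u_k}|\nb}|\to1$, and $u_k\to0$ by A3.

Fix a small $\delta>0$ and a time $k_0$. From $k_0$ on, replace by zero every pulse of modulus larger than $\delta$. This gives a $d$-controller. Let $\tau$ be the first $k\ge k_0$ with $\iota(\rho_{k+\frac12})>\delta^2$. Every converging trajectory of the original controller is, for some $k_0$, a trajectory on which no pulse is replaced and $\tau=\infty$. The two laws agree on the set of such trajectories. So it suffices to prove summability on $\{\tau=\infty\}$ for the modified controller.

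Write $\rho_{k+\frac12}=\ket{\chi_k}\bra{\chi_k}$ and, near the target, use the coordinates
$$
y_k^+=\frac{\bket{\nb+1|\chi_k}}{\sqrt{\nb+1}\,\bket{\nb|\chi_k}},\qquad
y_k^-=-\left(\frac{\bket{\nb-1|\chi_k}}{\sqrt{\nb}\,\bket{\nb|\chi_k}}\right)^{\!*}.
$$
The measurement at step $k$ multiplies $y_k$ exactly by $B_k$. At distance $O(\delta)$ from the target, a pulse with $|u|\le\delta$ adds $u\one+O(\delta|u|)$ to these coordinates. This is seen by differentiating the two ratios along $t\mapsto D_{tu}$.

Let $k_0\le j<\tau$. Whatever the outcomes, $\chi_j,\dots,\chi_{j+l}$ remain at distance $O(\delta)$ from the target. So, for small $\delta$, the process restarted at $j$ satisfies the hypothesis of Lemma~\ref{lem:expand}, and $|y_j|,\dots,|y_{j+l}|\le1$. Moreover, each string of $l$ outcomes has a conditional probability of at least half its $\QQ$-probability. Therefore
$$
\sum_{k=1}^l\nu_k\,\EE_{\rho_0}\big(|y_{j+k}|^p\,\big|\,\FF_j\big)\ge2|y_j|^p\qquad\text{on }\{j<\tau\}.
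$$
Let $S_K=\EE_{\rho_0}\sum_{k_0\le j<\tau\wedge K}|y_j|^p$. Shifting the index of this sum by at most $l$ adds at most $l$ terms, each bounded by $1$. Summing the inequality over $j$ thus gives $2S_K\le S_K+l$ for all $K$. So $\sum|y_j|^p<\infty$ almost surely on $\{\tau=\infty\}$. Finally, $|u_{j+1}|\le C(|y_j|+|y_{j+1}|)$.
\end{proof}

\subsection{Summable pulses do not dislodge an alias}

For a controller $u$ with response $x$, and for $\eps>0$, let
\begin{equation}\label{eq:tau}
\tau=\inf\Big\{k:\ |x_k|>\eps\ \text{ or }\ \sum_{i\le k}|u_i|^p>\eps^p\Big\}.
\end{equation}

\begin{lem}\label{lem:trap}
Let $p\in(3,4)$ and $m\in\Al$. There is an event $\Gamma_m\in\FF_\tau$, with $\QQ(\Gamma_m)\ge1-O(\eps^{p/4})$, on which the solution of~\eqref{eq:psi} satisfies, for all finite $k\le\tau$,
$$
\|\psi_k\|^2\ge\tfrac12,\qquad\psi_k=\gamma_k\big(\ket m+Jx_k+O(\eps^{3/2})\big)\quad\text{for some }\gamma_k\in\CC .
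$$
These estimates hold as $\eps\to0$, uniformly over all controllers.
\end{lem}

\begin{proof}
Sums are first taken up to a finite horizon, which is then sent to infinity. We use that, for $r\ge1$ and $t>0$, $|z+h|^r\le(1+t)|z|^r+C|h|^r$.

\emph{Two moment estimates.} Put $R_k=|u_k|+|x_k|$. We have $R_k\le2\eps$ for $k<\tau$, and $|x_k|\le C\eps$ for $k\le\tau$. Since $p>2$, \eqref{eq:jensen} gives $t>0$ such that
$$
\EE\big(|x^\pm_{k+1}|^p\,\big|\,\FF_k\big)\ge(1+t)|x_k^\pm|^p-C|u_k|^p .
$$
Summing over $k<\tau$, we get
\begin{equation}\label{eq:R}
\EE\sum_{k<\tau}R_k^p\le C\eps^p .
\end{equation}
Next, let $z_0=0$ and $z_{k+1}=b_j(\xi_k)(z_k+h_k)$, with $h$ adapted and $1\le|j|\le3$. For $1\le r<2$, \eqref{eq:jensen} gives $t>0$ such that $\EE(|z_{k+1}|^r|\FF_k)\le(1-t)|z_k|^r+C|h_k|^r$. Hence, for every stopping time $\tau'$,
\begin{equation}\label{eq:contract}
\EE\sum_{k\le\tau'}|z_k|^r\le C\,\EE\sum_{k<\tau'}|h_k|^r .
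\end{equation}

\emph{The dynamics on seven levels.} Let $\Pi$ be the projector on the levels $n$ with $|n-m|\le3$. Define $\chi_0=\ket m$ and $\chi_{k+1}=A_{s_k}\Pi D_{u_k}\chi_k$, and write
$$
\chi_k=\gamma_k(\ket m+Jx_k+f_k),\qquad f_k\perp\ket m .
$$
Let $f'_k$ be the part of $f_k$ on the levels $m\pm3$. Let $\tau'$ be the minimum of $\tau$ and of the first time at which
\begin{equation}\label{eq:exit}
\|f_k\|>\eps^{3/2}\qquad\text{or}\qquad\big|\|\chi_k\|^2-1\big|>\tfrac14 .
\end{equation}
For $k<\tau'$, expand $D_{u_k}\chi_k$ and divide by its coefficient on $\ket m$, which is $\gamma_k(1+O(R_k^2+R_k\|f_k\|))$. Each power of $u_k$ moves the level by one. So $f_{k+1}=A_{s_k}(f_k+h_k)$, where $h_k$ is $\FF_k$-measurable and, with $h_k'$ its part on the levels $m\pm3$,
$$
\|h_k\|\le C(R_k^2+R_k\|f_k\|),\qquad\|h'_k\|\le C(R_k^3+R_k\|f_k\|).
$$
For the same reason,
\begin{equation}\label{eq:leak}
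\|(\II-\Pi)D_{u_k}\chi_k\|\le C\big(R_k^4+R_k^2\|f_k\|+R_k\|f_k'\|\big).
\end{equation}

Apply~\eqref{eq:contract} with $r=p/2$ to each coordinate of $f$. The term $R_k\|f_k\|\le2\eps\|f_k\|$ is absorbed in the left side. Then apply it with $r=p/3$ to $f'$, using $R_k\|f_k\|\le R_k^3+\|f_k\|^{3/2}$. With~\eqref{eq:R}, this yields
\begin{equation}\label{eq:f}
\EE\sum_{k\le\tau'}\big(\|f_k\|^{p/2}+\|f_k'\|^{p/3}\big)\le C\eps^p .
\end{equation}
Put $H_k=R_k+\|f_k\|^{1/2}+\|f'_k\|^{1/3}$. For small $\eps$ and $k<\tau'$, we have $H_k\le1$, and the right side of~\eqref{eq:leak} is at most $CH_k^4$. Since $p<4$,
\begin{equation}\label{eq:H}
\EE\sum_{k<\tau'}H_k^4\le\EE\sum_{k<\tau'}H_k^p\le C\eps^p .
\end{equation}

\emph{The exceptional events.} By~\eqref{eq:f} and Markov's inequality, the first event in~\eqref{eq:exit} occurs at time $\tau'$ with probability $O(\eps^{p/4})$.

For $k<\tau'$, the projection decreases $\|\chi_k\|^2$ by $O(H_k^8)$. The operator $A_{s_k}$ then adds a martingale increment, by~\eqref{eq:iso}. This increment is $O(H_k^2)$, because $A_{s_k}$ is diagonal and fixes $\ket m$. By~\eqref{eq:H} and the maximal inequality, the second event in~\eqref{eq:exit} occurs at time $\tau'$ with probability $O(\eps^p)$.

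Finally, $\Delta_k=\psi_k-\chi_k$ obeys $\Delta_{k+1}=A_{s_k}(D_{u_k}\Delta_k+(\II-\Pi)D_{u_k}\chi_k)$. By~\eqref{eq:iso},
$$
\EE\big(\|\Delta_{k+1}\|\,\big|\,\FF_k\big)\le\|\Delta_k\|+CH_k^4\qquad(k<\tau').
$$
By optional stopping and~\eqref{eq:H}, $\sup_{k\le\tau'}\|\Delta_k\|$ exceeds $\eps^{3/2}$ with probability $O(\eps^{p-3/2})$.

Let $\Gamma_m$ be the complement of these three events. On $\Gamma_m$ we have $\tau'=\tau$, and the stated estimates hold.
\end{proof}

Since $\|\psi_k\|^2$ is the density of $\PP_m$ on $\FF_k$, Lemma~\ref{lem:trap} and~\eqref{eq:leb} imply that
\begin{equation}\label{eq:compare}
\PP_m(E\cap\Gamma_m)\ge\tfrac12\,\QQ(E\cap\Gamma_m)\qquad\text{for all }E\in\FF_\tau .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $G$ be the set of outcome sequences along which the trajectory from $\rho_0$ converges to $\bar\rho$, and suppose that $\PP_{\rho_0}(G)>0$. The law $\PP_{\rho_0}$ is a mixture of the laws attached to the eigenvectors of $\rho_0$. Lemmas~\ref{lem:sep} and~\ref{lem:sum}, applied to each of them, show that $\sum|u_k|^p<\infty$ almost surely on $G$.

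Let $m$ be an alias. By Lemma~\ref{lem:trap}, we can fix $\eps$ so small that, for every controller:
\begin{itemize}
\item $\QQ(\Gamma_{\nb})\ge\frac78$ and $\QQ(\Gamma_m)\ge\frac78$;
\item on $\Gamma_{\nb}\cap\{\tau<\infty,\ |x_\tau|>\eps\}$, the trajectory from $\ket\nb$ has $\iota(\rho_\tau)\ge\eps^2/4$;
\item on $\Gamma_m\cap\{\tau=\infty\}$, the trajectory from $\ket m$ has $\iota(\rho_k)\ge\frac12$ for all $k$.
\end{itemize}
The second point uses that $\|Jx\|\ge|x|$ at the level $\nb$, since $1\le\nb<\nmax$.

Let $\eta\in(0,1)$. For some $k_0$, the event
$$
G'=G\cap\Big\{\sum_{k\ge k_0}|u_k|^p\le\eps^p\Big\}\cap\Big\{\sup_{k\ge k_0}\iota(\rho_k)\le\eta\Big\},
$$
defined from the trajectory starting at $\rho_0$, has positive probability. By L\'evy's zero-one law, its conditional probability is at least $1-\eta$ after some history of length at least $k_0$. We restart after that history. The new initial state has full rank by A1. So we may assume that $k_0=0$, that $\PP_{\rho_0}(G')\ge1-\eta$, and that $\iota(\rho_0)\le\eta$. In particular $\mathrm{Tr}|\rho_0-\bar\rho|\le2\sqrt\eta$. We define $\tau$ by~\eqref{eq:tau} for this restarted controller.

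The quantities $\PP_\rho(G')$ and $\EE_\rho\,\iota(\rho_{\tau\wedge K})$ are affine functions of the initial state $\rho$, with values in $[0,1]$. They change by at most $2\sqrt\eta$ when $\rho_0$ is replaced by $\bar\rho$. Hence
$$
\PP_{\nb}(G')\ge1-3\sqrt\eta,\qquad\EE_{\bar\rho}\,\iota(\rho_{\tau\wedge K})\le4\sqrt\eta\quad\text{for all }K .
$$
Put $E=G'\cap\{\tau=\infty\}$, which belongs to $\FF_\tau$. On $G'\setminus E$ we have $|x_\tau|>\eps$. The second point above and Markov's inequality give
$$
\PP_{\nb}(\Gamma_{\nb}\setminus E)\le3\sqrt\eta+16\sqrt\eta/\eps^2 .
$$
Choose $\eta$ so that this is at most $\frac1{16}$. By~\eqref{eq:compare} at the level $\nb$, we get $\QQ(E)\ge\frac34$. By~\eqref{eq:compare} at the level $m$, we then get $\PP_m(E\cap\Gamma_m)\ge\frac5{16}$.

The event $E\cap\Gamma_m$ is contained in $G$, and on it the trajectory from $\ket m$ does not converge to $\bar\rho$. This contradicts Lemma~\ref{lem:sep}.
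\end{proof}

\section{The delay margin}\label{sec:margin}

\begin{thm}\label{thm:margin}
Let $1\le\nb<\nmax\le\infty$, assume A1--A3, and suppose that the target has an alias. There is a finite integer $d_*\ge0$ such that $\bar\rho$ is stabilizable with delay $d$ if and only if $d\le d_*$. It satisfies
$$
\lambda(d_*)\le0\le\lambda(d_*+1).
$$
At mid-fringe, that is for $\varphi=\pi/4$:
\begin{itemize}
\item as $\vartheta\to0$ within these assumptions, $\log\frac98-o(1)\le\vartheta^2d_*\le\log2+o(1)$;
\item for $\vartheta=2\pi/5$, $d_*=1$.
\end{itemize}
\end{thm}

At mid-fringe, A1 and A2 hold for $\vartheta=\pi/q$ when the integer $q\ge7$ is not a multiple of $4$. They also hold for $\vartheta=2\pi/5$, where the aliases are the other levels congruent to $\nb$ modulo $5$.

\begin{proof}
A $(d+1)$-controller is a $d$-controller, so the delays that allow stabilization form an initial segment. By Proposition~\ref{prop:sign} and Theorems~\ref{thm:short} and~\ref{thm:long}, this segment contains $0$ and is finite. The two theorems also give the inequalities on $\lambda$.

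Let $\varphi=\pi/4$, so that $\kappa=0$ and $\xi=\pm1$. Condition (a) of Proposition~\ref{prop:sign} reads $c^{2d}>\frac89$, which gives the lower bound. In~\eqref{eq:test}, take $\beta=2\vartheta$. The ratio of consecutive terms is $1+\vartheta^2+O(\vartheta^4)$. If $\vartheta^2d\to t$, the left side tends to $e^t-1$, which gives the upper bound.

Now let $\vartheta=2\pi/5$, so that $\sigma^2=(5+\sqrt5)/8$. For $d=1$, take $u_0=1$ and $u_{k+1}=-cU_k$ in~\eqref{eq:UV}. At each step, the vector $(\EE V^4,\EE U^2V^2,\EE U^4)$ is multiplied by
$$
\begin{pmatrix}c^4&6c^2\sigma^2&\sigma^4\\ c^2\sigma^2&\sigma^4&0\\ \sigma^4&0&0\end{pmatrix}.
$$
This non-negative matrix maps $(1,\,0.5,\,0.83)$ to a vector whose entries are less than $(0.95,\,0.496,\,0.82)$. Its spectral radius is therefore less than $1$, and $\lambda(1)<0$. For $d=2$ and $\beta=\frac15$, the left side of~\eqref{eq:test} exceeds $0.904\times0.96\times(0.980+0.239)>1.05$. So $\lambda(2)>0$.
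\end{proof}

\begin{rem}
The obstruction leaves a trace in the non-degenerate setting of~\cite{AMR}: convergence cannot be uniform near a degeneracy. Let $\nmax<\infty$ and let $\rho_0$ have full rank. Take parameters $(\varphi_0,\vartheta)$ tending to a point covered by Theorem~\ref{thm:long}, each with its own $d$-controller. Then, for every sequence $\eta_k\to0$, the probability that $\iota(\rho_k)\le\eta_k$ for all $k$ tends to zero. Otherwise, extract a subsequence along which it stays above some $\delta>0$ and the controllers converge pointwise. Over finite horizons, states and probabilities are continuous in the parameters and the pulses. The limiting controller would thus converge with probability at least $\delta$, which Theorem~\ref{thm:long} forbids.
\end{rem}

\section{Conclusion}

Under A1--A3, a degenerate measurement does not prevent the global stabilization of an interior Fock state, even in the untruncated cavity. Feedback can undo weak pulses well enough to reveal the photon number at a vanishing risk. This works only up to a finite delay. Beyond it, no filter or predictor restores global almost sure convergence, although the linearized loop remains stabilizable in mean square.

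Several points are not settled here. We do not decide on which side of the margin a delay with $\lambda(d)=0$ falls, and we only bound the constant in the law $d_*\asymp\vartheta^{-2}$. Our controller is time-varying, keeps perturbing the target by ever smaller pulses, and comes with no convergence rate. Theorem~\ref{thm:long} concerns almost sure convergence; it excludes neither convergence in mean nor the preparation of the target with a prescribed accuracy. Finally, the model has perfect detection, no cavity loss and a fixed Ramsey phase.

\appendix

\section{Results from probability theory}

The first three statements can be found in~\cite[Chapter 4]{durrett}.

\paragraph{Maximal inequality.} A non-negative submartingale $X_k$ exceeds a level $t>0$ at some time with probability at most $\sup_k\EE X_k/t$. This applies in particular to the square of a martingale.

\paragraph{L\'evy's zero-one law.} If an event belongs to the $\sigma$-field generated by all the $\FF_k$, its conditional probability given $\FF_k$ converges almost surely to its indicator.

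\paragraph{Likelihood ratios.} If $\PP$ has the density $\ell_k$ with respect to $\QQ$ on each $\FF_k$, then $\ell_k$ converges $\QQ$-almost surely to the density $\ell_\infty$ of the absolutely continuous part of $\PP$. Splitting according to the value of a stopping time $\tau\le\infty$, we get
\begin{equation}\label{eq:leb}
\PP(E)\ge\int_E\ell_\tau\,d\QQ\qquad\text{for all }E\in\FF_\tau .
\end{equation}

\paragraph{A martingale inequality in $L^4$~\cite{rio}.} If $X$ and $Y$ are real random variables in $L^4$ and $\EE(Y|X)=0$, then
\begin{equation}\label{eq:rio}
\|X+Y\|_4^2\le\|X\|_4^2+3\|Y\|_4^2 .
\end{equation}

\paragraph{The Chung--Fuchs theorem~\cite{CF}.} A planar random walk whose steps are centered and have finite variance returns almost surely infinitely often to every neighbourhood of the origin.

\end{document}
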